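# The price of non-randomized decisions in large-scale multiple discrete testing under positive dependence

Claude

*Autonomous unpublished manuscript*

**Summary:** Randomized p-values remove the conservativeness of discrete tests, and the Benjamini–Hochberg (BH) procedure applied to them controls the false discovery rate (FDR) under positive regression dependence (PRDS). We show that no non-randomized rule can in general deliver the same power with the same guarantee. The rules covered are arbitrary functions of the p-values; null p-values have their exact discrete distributions, and non-null distributions are unrestricted. We study large designs with many shallow tests, whose two smallest attainable p-values are far apart, and a small fraction of deep tests. Let $\ell$ be the local FDR of the smallest shallow p-value. To enlarge the list of deep discoveries by a factor $1/(1-f)$ throughout a class of independent models, the randomized procedure needs level $\ell f$. The best non-randomized rule has worst-case FDR $\min(\ell,f)$ under PRDS, up to an arbitrarily small error. Consequently, in suitable designs of Binomial or Fisher's exact tests, every non-randomized rule that approximately copies the randomized number of rejections has worst-case FDR close to one. For a family of $m$ two-point tests and levels at most 0.1, randomization is worth a factor of order $\log m$ in the level. No family of tests gives a larger order.

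**Keywords:** Derandomization; Discrete p-value; False discovery rate; Marginal critical function; Positive regression dependence; Randomized test

## 1. Introduction

Sequencing experiments produce counts at millions of genomic positions, and the depth of coverage varies widely between positions. A Binomial test or Fisher's exact test (FET) at a poorly covered position has few attainable p-values, so the procedure of Benjamini and Hochberg (1995) leaves much of its error budget unused. Nearby positions also tend to be positively correlated. A satisfactory method for such data would recover the lost power, make reproducible decisions, and tolerate positive dependence as the BH procedure does (Benjamini and Yekutieli, 2001).

The first and third of these goals are met by applying the BH procedure to randomized p-values (Tocher, 1950; Habiger and Peña, 2011; Habiger, 2015). Dai et al. (2019) set out to remove the randomness. They rank the tests by the marginal critical function (MCF) of Kulinskaya and Lewin (2009) and reject the same proportion as the randomized procedure. Assuming independence and a heterogeneity condition, they obtain asymptotic error control. Their work raises a general question: can the power of randomized tests always be had without the randomization?

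Existing results do not answer this under dependence. The non-randomized procedures of Döhler et al. (2018), which correct that of Heyse (2011), are proved valid under independence. Döhler (2018) allows arbitrary dependence at the cost of a logarithmic correction. Habiger and Rudra (2026) reduce the variation caused by randomizing, and Ramdas (2026) obtains PRDS guarantees for fractional decisions.

Two earlier results are closest to ours. Barber and Samworth (2025) show that the BH procedure on compound p-values can have its FDR inflated by a factor of order $\log m$ under PRDS. Xu and Ramdas (2023) improve several procedures for arbitrary dependence by randomization, and remark that it is unclear when the best randomized procedure beats the best deterministic one. Both papers analyze particular procedures. We prove lower bounds for all non-randomized procedures.

The main difficulty is that a non-randomized procedure can manufacture coin flips from the data, for example by hashing the large p-values. We show that this does not help when validity under PRDS is required. The conclusion is similar in spirit to the impossibility of extracting random bits from the sources of Santha and Vazirani (1986).

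Section 2 defines the models and procedures. Section 3 states the bounds, and Section 4 applies them to Binomial tests and FETs. Section 5 discusses their scope. All proofs are in the Appendices.

## 2. Methods

Test $i$, $i=1,\dots,m$, has a p-value $P_i$ with known finite support $\mathcal P_i\subset(0,1]$. Its *exact null distribution* satisfies $\Pr(P_i\le v)=v$ for every $v\in\mathcal P_i$.

**DEFINITION 1.** A *PRDS model* consists of a set $A$ of true nulls and a distribution of $P=(P_1,\dots,P_m)$ on $\prod_i\mathcal P_i$ with the following properties. For each $i\in A$, $P_i$ has its exact null distribution, and $v\mapsto\Pr(P\in D\mid P_i=v)$ is nondecreasing on $\mathcal P_i$ for every increasing set $D$.

As in Benjamini and Yekutieli (2001), the non-null marginal distributions are unrestricted.

A *non-randomized procedure* is any map from $\prod_i\mathcal P_i$ to a rejection set $\mathcal R$. It may use the supports and the labels of the tests, and it need not be monotone or symmetric. Write $R=|\mathcal R|$ and

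$$\mathrm{FDP}_A=\frac{|\mathcal R\cap A|}{\max(R,1)},\qquad \mathrm{FDR}^*=\sup_{\text{PRDS models}}\mathbb E(\mathrm{FDP}_A).$$

Let $P_i^-$ be the support point preceding $P_i$, or 0 if there is none. The randomized p-value is $\tilde P_i=P_i^-+U_i(P_i-P_i^-)$, where the $U_i$ are uniform on $(0,1)$ and independent of each other and of $P$. By *Habiger's method* we mean the BH procedure applied to the $\tilde P_i$, without estimation of the null proportion. At level $\alpha$ it makes

$$R_{\rm H}(\alpha)=\max\bigl\{k\ge0:\#\{i:\tilde P_i\le\alpha k/m\}\ge k\bigr\}$$

rejections. Define $R_{\rm BH}(\alpha)$ in the same way from the raw p-values. The following elementary fact makes Habiger's method a legitimate benchmark.

**PROPOSITION 1.** *Habiger's method at level $\alpha$ has $\mathrm{FDR}^*\le\alpha$.*

**A design with two depths.** Consider $N$ *shallow* tests with a common null distribution and $M=\lfloor\kappa N\rfloor$ *deep* tests with another, so that $m=N+M$. Let $b<b'$ be the two smallest shallow p-values, and let $h$ be the smallest probability in the shallow null distribution. Let $p_*$ be the smallest deep p-value. Fix $\ell\in(0,1)$ and a tolerance $\eta\in(0,1/20]$.

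**CONDITION 2.1.** The shallow test satisfies $b'-b\ge b/(\ell\eta)$.

Let $H_x$ be the distribution that puts mass $xb$ on $b$ and spreads the remaining mass in proportion to the shallow null distribution. Thus $H_1$ is the null distribution. The distribution $H_{1/\ell}$ is a two-component mixture of $H_1$ and an alternative concentrated on the most extreme outcome. Under this mixture, $\ell$ is the local FDR at $b$, computed with null proportion one.

We measure power on the class $\mathcal Q$ of distributions under which:

- the p-values are independent;
- every deep p-value equals $p_*$;
- all but at most $\eta hN$ shallow tests give each support point $v$ a probability between $(1-\eta)H_{1/\ell}(v)$ and $(1+\eta)H_{1/\ell}(v)$.

Dependence therefore enters only through the requirement of validity.

## 3. Theoretical Results

### 3.1 Lower bound on the FDR of non-randomized procedures

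A list containing all deep tests and having length $M/(1-f)$ draws a share $f$ of its entries from the shallow tests. Our main theorem gives the cost of a list of this length.

**THEOREM 1.** *Under Condition 2.1 there is $\kappa_0>0$, depending only on $\ell$, $\eta$ and the shallow test, with the following property. For every $\kappa\in(0,\kappa_0]$, all sufficiently large $N$, every $f\in(0,1)$ and every non-randomized procedure:*

*(a) If $Q\{M/(1-f)\le R\le M/\eta\}\ge\eta$ for all $Q\in\mathcal Q$, then $\mathrm{FDR}^*\ge f-13\eta$.*

*(b) If $Q\{R\ge M/(1-f)\}\ge\eta$ for all $Q\in\mathcal Q$, then $\mathrm{FDR}^*\ge\min(\ell,f)-13\eta$.*

Part (a) says that, in the worst case, essentially every rejection beyond the first $M$ is false, however it was selected. The only escape is to make far more rejections, and part (b) shows that this costs $\ell$.

The same proof applies when the shallow tests have finitely many different null distributions, each satisfying Condition 2.1. One replaces $b$ and $\psi$ in Appendix A by $b_j$ and $\psi_j$, and takes $h$ to be the smallest of all their null probabilities.

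The proof builds a PRDS model from the procedure. The nulls are grouped into boundedly many perfectly dependent blocks, whose membership the procedure cannot see. This leaves only finitely many values for any seed computed from the data. A few non-null p-values are then adjusted monotonically so that the procedure rejects many tests for almost every seed. Finally, the tests that it selects are made null.

### 3.2 Sharpness and comparison with Habiger's method

**THEOREM 2.** *Suppose that Condition 2.1 holds, $0<f\le1-4\eta$, $0<\kappa\le\eta b/2$ and $p_*\le\ell fM/m$. The following hold as $N\to\infty$, with probabilities uniform over $\mathcal Q$.*

*(a) With probability tending to one, $R_{\rm BH}(\ell f)=M$ and $|1-M/R_{\rm H}(\ell f)-f|\le4\eta$.*

*(b) Some non-randomized procedure has $R=\lceil M/(1-f)\rceil$ with probability one and $\mathrm{FDR}^*\le f+1/M$.*

*(c) Some non-randomized procedure has $R\ge M/\eta$ with probability tending to one and $\mathrm{FDR}^*\le\ell/(1-3\eta)$.*

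Both bounds in Theorem 1 are therefore sharp up to $O(\eta)$. A list that Habiger's method obtains at the *product* $\ell f$ costs a non-randomized procedure the *minimum* of $\ell$ and $f$. The optimal non-randomized rules are crude. One pads the deep discoveries with arbitrary shallow tests, and the other rejects every shallow test that attains $b$.

### 3.3 The largest possible price

We next ask how much larger a level a non-randomized procedure may need in order to compete at all. Let $L_m=\sum_{l=1}^m1/l$.

**THEOREM 3.** *(a) There is an absolute constant $c_0$ with the following property. Fix $\alpha\in(0,0.1]$. For all large $m$ there are $m$ tests with two-point supports such that every non-randomized procedure with $\mathrm{FDR}^*\le\alpha$ satisfies*

$$Q(R\ge\log m)<1/\log m$$

*for some distribution $Q$ of independent p-values. For the same $Q$,*

$$Q\{R_{\rm H}(c_0\alpha/\log m)\ge m^{1/10}\}\to1 .$$

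*(b) For any discrete tests, any observed p-values $p$, any $\alpha\in(0,1)$ and any integer $k_0\ge1$,*

$$\Pr\bigl[R_{\rm H}\{\alpha/(4L_m)\}\ge\max\{4R_{\rm BH}(\alpha),k_0\}\bigm|P=p\bigr]\le6\,(0.83)^{k_0}.$$

By part (b), the ordinary BH procedure recovers a quarter of the randomized rejections, whenever these are numerous, at a level larger by a factor of order $\log m$. By part (a), no non-randomized procedure can improve this order for all families of tests, even though it knows their supports.

## 4. Applications

For the Binomial test of success probability $1/2$ with $n\ge4$ trials, $b'/b=n+1$. For the FET with all four margins equal to $n\ge4$, $b'/b=n^2+1$. These formulas hold for one-sided and two-sided tests. Condition 2.1 therefore holds in both families once $n$ is large enough. For example, the FET with $n=15$ satisfies it with $\ell=1/2$ and $\eta=0.01$.

**COROLLARY 1.** *Fix either family, $\alpha,\varepsilon\in(0,1)$ and $C>1$. Write $R_{\rm H}=R_{\rm H}(\alpha)$ and $R_{\rm BH}=R_{\rm BH}(\alpha)$. For each statement below, one can choose the two sample sizes, $\ell$, $\eta$ and $\kappa$ so that the statement holds for all large $N$.*

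*(a) For every non-randomized procedure with $\mathrm{FDR}^*\le\alpha$, there is $Q\in\mathcal Q$ under which, with probability at least $1-\varepsilon$,*

$$R_{\rm BH}=M,\qquad R\le\frac{1+\varepsilon}{1-\alpha}R_{\rm BH},\qquad R_{\rm H}\ge C\,R_{\rm BH}.$$

*(b) Every non-randomized procedure with $Q(R_{\rm H}/C\le R\le CR_{\rm H})\ge\varepsilon$ for all $Q\in\mathcal Q$ has $\mathrm{FDR}^*\ge1-\varepsilon$.*

*(c) Every non-randomized procedure with $Q(R\ge R_{\rm H})\ge\varepsilon$ for all $Q\in\mathcal Q$ has $\mathrm{FDR}^*\ge\sqrt\alpha-\varepsilon$.*

Part (b) concerns the principle behind the MCF-based method, which is to copy the randomized number of rejections. In these designs, no ranking and no tie-breaking rule can make that principle valid under PRDS. At $\alpha=0.05$, part (c) shows that guaranteeing at least as many rejections as Habiger's method forces a worst-case FDR above $0.22$.

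## 5. Conclusion and Discussion

For discrete tests, one cannot in general have all three of the following: the power of randomized p-values, non-random decisions, and FDR control under PRDS. Methods that achieve the first two must assume more about the dependence or about the design. This does not conflict with Dai et al. (2019), who assume independence and a heterogeneity condition.

Our results are worst-case and asymptotic. The unfavorable PRDS model depends on the procedure and contains perfectly dependent nulls. The constants are far from practical, and the large gain in Corollary 1(a) arises when $\ell$ is only slightly above $\alpha$. We make no claim about particular parametric forms of dependence, or about procedures that use data other than the p-values.

The tests in Theorem 3(a) can be realized as one-sided FETs with one row total and one column total equal to one. We have not determined whether the full factor $\log m$ is also necessary for Binomial tests.

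## Appendix A. Proof of Theorem 1

We use two known results, both found in O'Donnell (2014, Chapter 10).

**Junta theorem** (Friedgut, 1998). *For $\lambda,I,\delta>0$ there is $k_0$ with the following property. Let $X_1,\dots,X_N$ be independent with all atoms of probability at least $\lambda$, and let $g(X)\in\{0,1\}$. Let $\mathrm{Inf}_j$ be the probability that $g$ is nonconstant in coordinate $j$ when the other coordinates are fixed at their observed values. If $\sum_j\mathrm{Inf}_j\le I$, then $\Pr(g\ne g')\le\delta$ for some $\{0,1\}$-valued $g'$ depending on at most $k_0$ coordinates.*

The theorem is usually stated for identically distributed coordinates. Only boundedly many distributions occur below, and this case reduces to the usual one by letting each coordinate carry an independent symbol from each distribution.

**Hypercontractivity** (Ahlswede and Gács, 1976). *Fix a finite probability space and $\eta>0$. Let $\xi$ have $N$ independent coordinates from this space, and obtain $\xi'$ by resampling each coordinate independently with probability $\eta$. There is $a\in(1/2,1)$, not depending on $N$, such that for all $[0,1]$-valued $\phi,\phi'$,*

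$$\mathbb E\{\phi(\xi)\phi'(\xi')\}\le(\mathbb E\phi\cdot\mathbb E\phi')^a.$$

### A.1 A family of PRDS models

Put $x_0=1-\eta$, and define $x_1$ and $s$ by

$$(1-\eta)x_0+\eta x_1=1/\ell,\qquad(1-s)x_0+sx_1=1 .$$

Then $1<x_1\le1/(\ell\eta)$ and $0<s\le\eta$. Condition 2.1 gives $x_1b\le b'-b$.

For $\sigma\in\{0,1\}$, let $\psi(\cdot,\sigma)$ be the quantile function of $H_{x_\sigma}$. It is nondecreasing, and $\psi(\cdot,1)\le\psi(\cdot,0)$. Let $u$ be uniform and let $\sigma$ be an independent Bernoulli variable. Since $H_x$ is affine in $x$, $\psi(u,\sigma)$ has distribution $H_1$ when $\sigma$ has mean $s$, and $H_{1/\ell}$ when $\sigma$ has mean $\eta$.

Fix $T=\lceil1/(\eta s)\rceil$, and let $u=(u_1,\dots,u_K)$ have independent uniform coordinates.

**LEMMA 1.** *Let $p^1,\dots,p^T:(0,1)^K\to\prod_i\mathcal P_i$ be nondecreasing, and let $A$ be a set of shallow tests. Suppose that each $j\in A$ has an index $k_j$ and bits $\sigma_j^1,\dots,\sigma_j^T$, at most one of which is 1, such that $p_j^t(u)=\psi(u_{k_j},\sigma_j^t)$. Then every non-randomized procedure satisfies*

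$$\mathrm{FDR}^*\ge\frac{1-2\eta}{T}\sum_{t=1}^T\mathbb E\,\mathrm{FDP}_A\{p^t(u)\}.$$

*Proof.* Let $w=(1-s-\eta)/T$, so that $w\le\eta s$. Independently of $u$, draw a state $W$. It equals each of $0,1,\dots,T$ with probability $w$, equals $+$ with probability $s-w$, and equals $-$ with probability $\eta$.

For $j\in A$, set $\sigma_j^+=1$, $\sigma_j^-=0$ and $\sigma_j^0=1-\sum_{t\ge1}\sigma_j^t$. In these three new states, define $p_j(u)$ by the same formula. Tests outside $A$ take their smallest value in state $+$ and the value 1 in states $0$ and $-$. Put $P=p^W(u)$.

Each $\sigma_j^W$ has mean $s$, so the tests in $A$ have their exact null distribution. States $1,\dots,T$ have total probability at least $1-2\eta$. It remains to check PRDS.

Fix $j\in A$ and an increasing set $D$, and let

$$g_\sigma(y)=\Pr(P\in D\mid\sigma_j^W=\sigma,\ u_{k_j}=y).$$

Both functions are nondecreasing in $y$. Given $\sigma_j^W=1$, the state is $+$ with probability at least $1-\eta$. Given $\sigma_j^W=0$, it is $-$ with probability at least $\eta$. These two conditional laws can therefore be coupled so that the first state is $+$ or the second is $-$. Since $p^+\le p^W\le p^-$, it follows that $g_1\le g_0$.

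Let $e(v,\sigma)$ be the average of $g_\sigma$ over the interval $\{y:\psi(y,\sigma)=v\}$. It is nondecreasing in $v$, and

$$\Pr(P\in D\mid P_j=v)=\pi_ve(v,1)+(1-\pi_v)e(v,0),$$

where $\pi_v=\Pr(\sigma_j^W=1\mid P_j=v)$. The weight $\pi_v$ is the same for all $v>b$, which proves monotonicity on that range.

To compare $b$ with $b'$, note that the interval for $(b,1)$ is $(0,x_1b]$. The interval for $(b',0)$ has right endpoint at least $b'-b\ge x_1b$. Together with $g_1\le g_0$, this gives $e(b,1)\le e(b',0)$. Since $\pi_b=sx_1\ge s\ge\pi_{b'}$,

$$\begin{aligned}\Pr(P\in D\mid P_j=b)&=\pi_{b'}e(b,1)+(\pi_b-\pi_{b'})e(b,1)+(1-\pi_b)e(b,0)\\&\le\pi_{b'}e(b',1)+(1-\pi_{b'})e(b',0).\end{aligned}$$

The last expression is $\Pr(P\in D\mid P_j=b')$. ∎

### A.2 Forcing the procedure to reject

Partition $(0,1)$ into finitely many intervals, called cells, on which both $\psi(\cdot,0)$ and $\psi(\cdot,1)$ are constant. The *seed* $\omega$ is the vector of cells containing $u_1,\dots,u_K$. The set $\Omega$ of seeds is finite and ordered coordinatewise.

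Call $\omega$ *good* if the frequency of each cell among its $K$ entries is within a factor $1\pm\eta/4$ of the length of that cell. Fix $K$ so that the seed is good with probability at least $1-\eta$. From now on the remaining constants are chosen in the order $\kappa$, $\theta$, $N$, where $\theta$ is introduced in Lemma 2.

Let $F$ be a set of shallow tests. Independently for each shallow test $j$, draw $k_j$ uniformly from $\{1,\dots,K\}$, and draw a Bernoulli variable $\sigma_j$ with mean $\eta$ if $j\notin F$ and mean 0 if $j\in F$. Put $y_j(\omega)=\psi(\omega_{k_j},\sigma_j)$.

For a fixed good $\omega$, the $y_j(\omega)$ are independent and have all atoms at least $h/2$. For $j\notin F$, their probabilities are within a factor $1\pm\eta/4$ of those of $H_{1/\ell}$.

**LEMMA 2.** *Suppose that $Q(\mathcal E)\ge\eta$ for every $Q\in\mathcal Q$, and that $|F|\le\eta hN/2$. Let $\theta>0$ be sufficiently small and then $N$ sufficiently large, uniformly in $\mathcal E$ and $F$. Jointly with $(k,\sigma)$, there exist a random set $\Delta$ with $\mathbb E|\Delta|\le|\Omega|\theta N$ and a random nondecreasing map $p:\Omega\to\prod_i\mathcal P_i$ such that:*

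*(i) $p_j(\omega)=y_j(\omega)$ for all $\omega$ and all shallow $j\notin\Delta$;*

*(ii) $\Pr\{p(\omega)\in\mathcal E\}\ge1-\eta$ for each good $\omega$;*

*(iii) $\Pr\{\sigma_j=0\mid p(\omega)\}\ge(1-4\eta)\ell$ for each good $\omega$ and each shallow $j$.*

*Proof.* Set all deep p-values to $p_*$. Extend the order on $\Omega$ to a linear order. Independently of everything else, reserve each shallow test for at most one seed, choosing each seed with probability $\theta$. Let $\Delta$ be the set of reserved tests. Unreserved tests keep the values $y_j(\omega)$.

A test reserved for $\omega$ takes the value $b$ at earlier seeds and the value 1 at later seeds. Whatever value it takes at $\omega$ itself, the map $p$ is nondecreasing. If $\omega$ is not good, let it keep the value $y_j(\omega)$.

Now fix a good $\omega$. Each test reserved for $\omega$ is independently marked $*$ with probability $z$, and otherwise keeps the value $y_j(\omega)$. This defines independent symbols $X_j\in\mathcal P_j\cup\{*\}$, whose distribution does not depend on the choices of $z$ at other seeds. Put $g(X)=1$ if the stars can be filled in to give a vector in $\mathcal E$, and $g(X)=0$ otherwise. Let $p(\omega)$ be a filling determined by $X$ alone, chosen in $\mathcal E$ when possible.

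Replacing a symbol by $*$ cannot decrease $g$. If $g$ is nonconstant in coordinate $j$, it equals 1 at $*$ and 0 at some support point. Differentiating the product distribution therefore gives

$$\frac{d}{dz}\mathbb Eg\ge\frac{\theta h}{2}\sum_j\mathrm{Inf}_j .$$

Choose $z\in[1/2,1]$ at which this derivative is at most 2. Then $\sum_j\mathrm{Inf}_j\le4/(\theta h)$, and every symbol has probability at least $\min(\theta/2,h/4)$. The junta theorem gives a function $g'$ of at most $k_0$ coordinates with $\Pr(g\ne g')\le\eta^2/2$, where $k_0$ does not depend on $N$.

Condition on any values of these coordinates, and replace all stars by $b$. For small $\theta$ and large $N$, the resulting distribution belongs to $\mathcal Q$, with at most $|F|+k_0\le\eta hN$ exceptional tests. The conditional probability that $g=1$ is therefore at least $\eta$. Hence $\eta\Pr(g'=0)\le\eta^2/2$, and so $\Pr(g=0)\le\eta/2+\eta^2/2\le\eta$. This proves (ii).

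For (iii), it suffices to bound $\Pr(\sigma_j=0\mid X_j)$, because the pairs $(\sigma_j,X_j)$ are independent and $p(\omega)$ is a function of $X$. This probability is at least $1-\eta$ if $j\in F$ or $X_j=*$. Otherwise, for small $\theta$,

$$\Pr(\sigma_j=0\mid X_j=v)\ge\frac{(1-\eta)^2H_{x_0}(v)}{(1+\eta)H_{1/\ell}(v)}\ge\frac{(1-\eta)^3\ell}{1+\eta}\ge(1-4\eta)\ell .\qquad∎$$

### A.3 Making the selected tests null

Call $(k,\sigma,\Delta,p)$ an *array*. Let $Y$ be the set of shallow tests with $\sigma_j=1$ that are rejected at some $p(\omega)$ for which $R\le M/\eta$. Then $|Y|\le r$, where $r=|\Omega|M/\eta$, and $r\le N$ for small $\kappa$. Put $Z_j=\sigma_j1\{j\notin Y\}$.

The next lemma uses a sequential coupling and an entropy bound in the manner of Marton (1986).

**LEMMA 3.** *Jointly with the array, there exist bits $B_j$ such that:*

*(i) the $k_j$ and $B_j$ are all independent, and each $B_j$ has mean $2\eta$;*

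*(ii) $\Pr(B_j=1\mid\text{array})\le2\eta$ whenever $Z_j=0$;*

*(iii) the set $\Gamma=\{j:\sigma_j=1,B_j=0\}$ is disjoint from $F$, and $\mathbb E|\Gamma|\le c\,\kappa\log(1/\kappa)N$ for small $\kappa$, where $c$ depends only on $|\Omega|$ and $\eta$.*

*Proof.* Let $\mu_j=\Pr(Z_j=1\mid k,Z_1,\dots,Z_{j-1})$. Given the array, draw independent variables $V_j$, uniform on $(0,\mu_j)$ if $Z_j=1$ and uniform on $(\mu_j,1)$ if $Z_j=0$. Given $k$ and $V_1,\dots,V_{j-1}$, the bit $Z_j$ has mean $\mu_j$, so $V_j$ is uniform on $(0,1)$.

Put $B_j=1\{V_j\le2\eta\}$. This gives (i). It also gives (ii), since $(2\eta-\mu_j)_+/(1-\mu_j)\le2\eta$.

If $Z=z$, then $\sigma$ is obtained from $z$ by changing at most $r$ zeros to ones. Since $\eta<1/2$, each such value of $\sigma$ is no more probable than $z$. Hence

$$\Pr(Z=z\mid k)\le(eN/r)^r\Pr(\sigma=z).$$

The chain rule for relative entropy and Pinsker's inequality give

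$$2\sum_{j\notin F}\mathbb E(\mu_j-\eta)^2\le r\log(eN/r).$$

Every $j\in\Gamma$ lies outside $F$, and either belongs to $Y$ or has $\mu_j\ge2\eta$. Therefore $\mathbb E|\Gamma|\le r+r\log(eN/r)/(2\eta^2)$, which proves (iii). ∎

### A.4 Completion of the proof

Let $\mathcal E$ be the event in the hypothesis of part (a) or part (b). Put $\gamma=f$ in the first case and $\gamma=\min(\ell,f)$ in the second.

**Choosing $T$ arrays.** Start with $F_1=\emptyset$. Given $F_t$, Lemmas 2 and 3 define a joint distribution for an array and its bits. Let $q_j^t=\Pr(j\in\Gamma)$ under this distribution, and set

$$F_{t+1}=F_t\cup\{j:q_j^t>\sqrt\kappa\}.$$

For $t\le T$ we have $|F_t|\le Tc\sqrt\kappa\log(1/\kappa)N$. This is at most $\eta hN/2$ for small $\kappa$, so the recursion is legitimate. Since $q_j^{t'}=0$ for $j\in F_{t'}$,

$$\min(q_j^t,q_j^{t'})\le\sqrt\kappa\qquad(t\ne t').\tag{1}$$

**Coupling them.** Draw $(k^*,B^*)$ with the distribution in Lemma 3(i). Independently, draw a set $\Lambda$ containing each shallow test independently with probability $\eta$. For each $t$, let $\xi^t=(k^t,B^t)$ equal $(k^*,B^*)$ outside $\Lambda$ and be freshly sampled on $\Lambda$. Draw the rest of array $t$ from its conditional distribution given $\xi^t$, independently for different $t$.

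Each array, together with its bits, has the intended distribution and is independent of $\Lambda$. For $t\ne t'$, the pair $(\xi^t,\xi^{t'})$ is as in the hypercontractive inequality, with an exponent $a$ depending only on $K$ and $\eta$. Apply that inequality to $\Pr(j\in\Gamma^t\mid\xi^t)$ and $\Pr(j\in\Gamma^{t'}\mid\xi^{t'})$, and use (1):

$$\Pr(j\in\Gamma^t\cap\Gamma^{t'})\le(q_j^tq_j^{t'})^a\le\kappa^{a-1/2}(q_j^t+q_j^{t'}).$$

Let $O$ be the set of tests that lie in some $\Delta^t$ or in at least two of the $\Gamma^t$. Choosing $\kappa$ small and then $\theta$ small gives

$$\mathbb E|O|\le T|\Omega|\theta N+T^2c\,\kappa^{a+1/2}\log(1/\kappa)N\le\eta M .\tag{2}$$

**The null set.** Define

$$A=\{j\text{ shallow}:B_j^*=0,\ j\notin\Lambda\cup O\}.$$

For $j\in A$, we have $p_j^t(\omega)=\psi(\omega_{k_j^*},\sigma_j^t)$, and $\sigma_j^t=1$ for at most one $t$. Lemma 1 therefore applies to every realization of the construction.

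**The false discovery proportion.** Fix $t$ and a good $\omega$, and apply the procedure to $p^t(\omega)$. On $\mathcal E$, let $\Phi$ be the fraction of rejections that are shallow and have $Z_j^t=0$. Off $\mathcal E$, put $\Phi=0$. There are two cases on $\mathcal E$.

- If $R\le M/\eta$, every shallow rejection has $Z_j^t=0$ by the definition of $Y$. Hence $\Phi\ge1-M/R\ge f$.
- If $R>M/\eta$, which can happen only in part (b), at least a fraction $1-\eta$ of the rejections are shallow. Lemma 2(iii) gives $\mathbb E\{\Phi\mid p^t(\omega)\}\ge(1-5\eta)\ell$.

By Lemma 2(ii), $\mathbb E\Phi\ge(1-6\eta)\gamma$.

Given array $t$, a test with $Z_j^t=0$ satisfies $B_j^t=0$ and $j\notin\Lambda$ with probability at least $1-3\eta$. Such a test belongs to $A\cup O$. Since $R\ge M$ on $\mathcal E$, (2) gives

$$\mathbb E\,\mathrm{FDP}_A\{p^t(\omega)\}\ge(1-3\eta)\mathbb E\Phi-\mathbb E|O|/M\ge\gamma-10\eta .$$

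Average over $t$ and over the seed, which is good with probability at least $1-\eta$. Some realization of the construction has average FDP at least $\gamma-11\eta$. For this realization, Lemma 1 gives $\mathrm{FDR}^*\ge\gamma-13\eta$. ∎

## Appendix B. Proofs of Proposition 1, Theorem 2 and Corollary 1

*Proof of Proposition 1.* Fix $i\in A$ and an increasing set $D$. The variable $\tilde P_i$ is uniform. Given $\tilde P_i=t$, the vector $P$ has its conditional distribution given $P_i=v(t)$, where $v(t)$ is the smallest support point that is at least $t$.

Let $\phi_t(p)$ be the probability of $D$ when coordinate $i$ is set to $t$ and the other coordinates of $p$ are randomized. This function is nondecreasing in both $t$ and $p$. By PRDS, $\mathbb E\{\phi_t(P)\mid P_i=v(t)\}$ is nondecreasing in $t$. Thus $\tilde P$ is PRDS on $A$, and Theorem 1.2 of Benjamini and Yekutieli (2001) gives the bound. ∎

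*Proof of Theorem 2.* (a) For $k\ge M$, put $\lambda=\ell fk/m$ and $C_k=\#\{i:\tilde P_i\le\lambda\}$. All deep tests are counted, so $R_{\rm H}\ge R_{\rm BH}\ge M$.

A non-exceptional shallow test has $\Pr(\tilde P_i\le\lambda)\le(1+\eta)\lambda/\ell$. This probability is at least $(1-\eta)\lambda/\ell$ when $\lambda\le b$. For an exceptional test it is at most $\lambda/h$. Therefore

$$\mathbb EC_k\le M+(f+2\eta)k,\qquad\text{and}\qquad\mathbb EC_k\ge M+(f-3\eta)k\quad\text{if }\lambda\le b .$$

For $k\ge M/(1-f-3\eta)$, we have $k-\mathbb EC_k\ge\eta M$. If $f>4\eta$, then at $k=\lceil M/(1-f+4\eta)\rceil$ we have $\lambda\le b$ and $\mathbb EC_k-k\ge\eta M-1$. If $f\le4\eta$, the required lower bound follows from $R_{\rm H}\ge M$.

Hoeffding's inequality and a union bound over $k$ prove the claim about $R_{\rm H}$, and also give $R_{\rm H}\le M/\eta$ with probability tending to one. On this event the BH threshold is at most $\kappa/\eta<b$, so $R_{\rm BH}=M$.

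(b) If all deep p-values equal $p_*$, reject the deep tests and enough shallow tests to make $R=\lceil M/(1-f)\rceil$. Otherwise reject nothing. If some deep test is null, the FDR is at most $p_*\le f$. If none is, the FDP is at most $f+1/M$.

(c) Reject all shallow tests with $P_j=b$ if there are at least $(1-3\eta)Nb/\ell$ of them, and otherwise reject nothing. The expected number of nulls with $P_j=b$ is at most $Nb$, which gives the FDR bound. Under $Q\in\mathcal Q$, the expected number of shallow tests at $b$ is at least $(1-\eta)^2Nb/\ell$, so the rule rejects with probability tending to one. Finally, $(1-3\eta)Nb/\ell\ge M/\eta$. ∎

*Proof of Corollary 1.* In each case we choose $f_0\in(\alpha,1)$, put $\ell=\alpha/f_0$, and take $\eta<\varepsilon/2$ sufficiently small. We then choose the shallow sample size to satisfy Condition 2.1, take $\kappa\le\min(\kappa_0,\eta b/2)$, and choose the deep sample size so that $p_*\le\alpha\kappa/3$. By Theorem 2(a), with probability tending to one,

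$$R_{\rm BH}=M,\qquad\frac M{1-f_0+4\eta}\le R_{\rm H}\le\frac M{1-f_0-4\eta}.$$

For (a), take $1-f_0<1/C$, and choose $f>\alpha$ with $1/(1-f)\le(1+\varepsilon)/(1-\alpha)$. For small $\eta$, $\min(\ell,f)-13\eta>\alpha$. By Theorem 1(b), some $Q\in\mathcal Q$ has $Q\{R\ge M/(1-f)\}<\eta$.

For (b), take $C(1-f_0)\le\varepsilon/4$. For small $\eta$, the hypothesis implies that $2M/\varepsilon\le R\le M/\eta$ with probability at least $\eta$. Apply Theorem 1(a) with $f=1-\varepsilon/2$.

For (c), take $f_0=\ell=\sqrt\alpha$, and apply Theorem 1(b) with $f=\sqrt\alpha-4\eta$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Part (a)

Let $J=\lfloor(\log_2m)/10\rfloor$, and divide the tests into $J$ groups of size at most $2m/J$. A test $j$ in group $g$ has support $\{b_j,1\}$, where $b_j=2^{-\lceil0.8\log_2m\rceil-g}$. Thus $m^{-9/10}/2\le b_j\le m^{-4/5}$. We identify the data with the set $S=\{j:P_j=b_j\}$.

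Put $\rho=J/(400\alpha)$. For $|F|\le m/2$, let $Q_F$ include each $j$ in $S$ independently, with probability $b_j$ if $j\in F$ and $\rho b_j$ otherwise.

Run Habiger's method at level $4/\rho$, which is at most $c_0\alpha/\log m$ for an absolute constant $c_0$. Take $k=\lfloor m\rho\min_jb_j/4\rfloor$, so that $k\ge m^{1/10}$. Under any $Q_F$, the expected number of randomized p-values below the $k$th critical value is at least $2k$. By Chernoff's inequality, $R_{\rm H}\ge k$ with probability tending to one.

It remains to show that if $Q_F(R\ge\log m)\ge1/\log m$ for every such $F$, then $\mathrm{FDR}^*>\alpha$.

**Step 1: selected tests with small marginal probabilities.** Let $\mathcal G$ be the event that $R\ge\log m$ and that each group contributes at most $4\rho b_jm/J$ tests to $S$, where $b_j$ is the value for that group. Chernoff's inequality gives $Q_F(\mathcal G)\ge1/(2\log m)$. Put $\nu_F=Q_F(\cdot\mid\mathcal G)$.

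Let $Y_0$ consist of the $\lceil|\mathcal R\cap S|/2\rceil$ members of $\mathcal R\cap S$ with the largest $b_j$. If $b_*$ is the smallest of these values, at least $|Y_0|$ members of $S$ have $b_j\le b_*$. On $\mathcal G$ there are at most $8\rho b_*m/J$ such members. Hence

$$\sum_{j\in Y_0}1/b_j\le8\rho m/J .\tag{3}$$

Call $j$ *heavy* if $\nu_F(j\in S)>1.1\,Q_F(j\in S)$, and obtain $Y$ from $Y_0$ by deleting the heavy tests. The relative entropy of $\nu_F$ with respect to the product distribution $Q_F$ is at most $\log(2\log m)$, and it bounds the sum of the marginal relative entropies. The term for a heavy $j$ is at least $\nu_F(j\in S)/250$. The expected number of deleted tests is therefore $O(\log\log m)$.

For $t=1,\dots,J$, define recursively

$$F_t=\Bigl\{j:\sum_{t'<t}a_j^{t'}>16\rho b_j\Bigr\},\qquad a_j^t=\nu_{F_t}(j\in Y).$$

By (3), $|F_t|\le m/2$. Also $a_j^t\le1.1\rho b_j$ always, and $a_j^t\le1.1b_j$ once $j\in F_t$.

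Let $\nu$ be the average over $t$ of the distributions of $(S,Y)$, and put $a_j=\nu(j\in Y)$. Then $a_j\le(17.1\rho/J+1.1)b_j$. Since $\alpha\le0.1$,

$$2a_j+b_j/10\le b_j/(3\alpha).\tag{4}$$

**Step 2: choosing the nulls.** Let $A$ be a uniformly random set of tests, and define the measure

$$\nu_A(S,Y)=2^{|S|}1\{A\cap S=Y\}\,\nu(S,Y).$$

For fixed $(S,Y)$, this weight conditions $A$ on $A\cap S=Y$. Since $R\ge\log m$ under $\nu$,

$$\mathbb E\int\mathrm{FDP}_A\,d\nu_A=\int\frac{|Y|+|\mathcal R\setminus S|/2}{R}\,d\nu\ge\frac12-o(1).\tag{5}$$

The weights attached to $(S,Y)$ and $(S',Y')$ each have mean one, and their product has mean at most $2^{|S\cap S'|}$. Also $\nu_F\le(2\log m)Q_F$. For independent draws from $\nu$, it follows that

$$\mathbb E\bigl(2^{|S\cap S'|}-1\bigr)\le\delta:=(2\log m)^2\Bigl\{\prod_j(1+\rho^2b_j^2)-1\Bigr\}=O(m^{-3/5}\log^4m).$$

We use this bound for three quantities.

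- The total mass of $\nu_A$ has mean one and variance at most $\delta$.
- Given $j\in A$, the variable $\nu_A(j\in S)$ has mean $2a_j$ and variance at most $4\rho^2b_j^2\delta$. Here the same calculation is made with coordinate $j$ omitted from the weights, and the event $j\in S\cap S'$ contributes the factor $\rho^2b_j^2$.
- The variables $w_j=\int1\{j\in\mathcal R\}R^{-1}d\nu_A$ satisfy $\sum_j\mathbb Ew_j=1$ and $\sum_j\mathrm{Var}(w_j)\le\delta$, because $|\mathcal R\cap\mathcal R'|/(RR')\le1$.

Call $j\in A$ *bad* if $\nu_A(j\in S)>2a_j+b_j/10$. By Chebyshev's inequality, each test is bad with probability $O(\rho^2\delta)$. Remove the bad tests from $A$ to obtain $A_0$. By the Cauchy–Schwarz inequality, replacing $\mathrm{FDP}_A$ by $\mathrm{FDP}_{A_0}$ reduces (5) by at most

$$\sum_j\mathbb E\bigl(w_j1\{j\text{ is bad}\}\bigr)=O(\rho^2\delta+\rho\delta\sqrt m)=o(1).$$

The integral of the FDP is at most the total mass, which tends to one in $L^2$. For large $m$, we can therefore fix $A$ such that $\nu_A$ has mass at most $1.01$ and $\int\mathrm{FDP}_{A_0}\,d\nu_A\ge0.49$.

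**Step 3: the PRDS model.** Draw a Poisson process of pairs $(S,Y)$ with intensity $3\alpha\nu_A$, and set $P_j=b_j$ for every $j$ in the union of its sets $S$. By (4), each $j\in A_0$ receives this value with probability at most $b_j$.

Draw one further independent uniform variable $V$. For $j\in A_0$, also set $P_j=b_j$ when $V\le c_j$, where $c_j\in[0,b_j]$ is chosen to make the total probability exactly $b_j$. All remaining p-values equal 1.

The p-values are nondecreasing functions of $V$ and of the negatives of finitely many independent Poisson counts. The inequality of Harris (1960) states that two nondecreasing functions of independent real variables have nonnegative covariance. Applied to the events $\{P\in D\}$ and $\{P_j=1\}$, it gives PRDS on $A_0$, since the supports have two points.

Consider only outcomes in which the Poisson process has exactly one point and $V>m^{-4/5}$. For large $m$, these give

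$$\mathrm{FDR}^*\ge(1-m^{-4/5})\cdot3\alpha e^{-0.303}\cdot0.49>\alpha .\qquad∎$$

### C.2 Part (b)

Given the data, the events $\{\tilde P_i\le\lambda\}$ are independent and have probabilities at most $\min(1,\lambda/p_i)$. The ordered p-values satisfy $p_{(l)}>\alpha l/m$ for $l>R_{\rm BH}(\alpha)$.

Take $k\ge4R_{\rm BH}(\alpha)$ and $\lambda=\alpha k/(4L_mm)$. The expected number of randomized p-values below $\lambda$ is at most

$$R_{\rm BH}(\alpha)+\sum_{l=1}^m\frac{k}{4L_ml}\le\frac k2 .$$

By Chernoff's inequality, this number reaches $k$ with probability at most $(\sqrt e/2)^k$. Summing over $k\ge\max\{4R_{\rm BH}(\alpha),k_0\}$ proves the bound. ∎
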